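\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\Dx{\Delta x}
\def\xh{\hat{x}}
\def\ii{\mathrm{i}}
\def\GCJ{\Gamma_{\rm CJ}}
\def\Nys{Nystr\"{o}m }
\def\bproof{\noindent{\bf Proof}:~}
\def\eproof{\nobreak\hfill$\Box$\medskip}

\begin{document}

\title{Short proofs of feature uncertainty bounds\\
for robust nonlinear SVM classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the bounds of Couellan and Jan on the displacement of Random Fourier Features and of \Nys features when a data point is subject to a bounded perturbation. We prove both bounds, with their explicit constants, in a few lines each by estimating distances. In the \Nys case the argument uses no formula for the kernel and applies to every nonincreasing radial kernel. For the Gaussian kernel, it improves the original constant by a factor of at least $\sqrt{r}$, where $r$ is the rank of the approximation, and the new constant can be attained.
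\end{abstract}

\section{Introduction}

\noindent A measured training sample is often known only to lie in a small set around its recorded value. A robust Support Vector Machine (SVM) is trained against the least favorable point of this set. When the classifier is nonlinear, separation takes place after a feature map has been applied, and one must first find out how far the features can move.

\noindent For exact kernel feature maps, this question has been studied by Xu, Caramanis and Mannor~\cite{xu} and by Maggioni and Spinelli~\cite{maggioni}; see also~\cite{reverdi} for Lipschitz constants. For large datasets, Couellan and Jan~\cite{cj} use instead Random Fourier Features (RFF)~\cite{rahimi} or the \Nys method~\cite{williams}. Their main result consists of an explicit bound for each of these two maps~\cite[Propositions 4.1 and 4.2]{cj}. Since \Nys features are coordinates of a projection of the exact features, a radius for the exact Gaussian map also yields a \Nys bound. That bound does not imply theirs: it ignores the position of the sample, whereas their constant tends to zero as the sample recedes from the \Nys landmarks. We know of no earlier proof of their constants other than their own.

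\noindent The proofs in~\cite{cj} expand the increments of the features, with trigonometric formulas in one case and products of exponentials in the other. We estimate one length per frequency or landmark instead. The tools are classical. The complex form of RFF is in~\cite{rahimi}. Evaluating a monotone function at the ends of an interval is the basic step of interval arithmetic, and enclosures of Gaussian kernel values have been used to certify trained classifiers by Hein and Andriushchenko~\cite[Lemma 2.1]{hein} and by Ranzato and Zanella~\cite{ranzato}. The matrices $R$ below and the use of H\"older's inequality come from~\cite{cj}. Our contribution is the short derivation and the stronger \Nys bound that it produces.

\noindent We first recall the uncertainty model. We then prove the two bounds, without relying on any of the cited results. We end with some remarks on sharpness, which the proofs do not need.

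\section{Notations}

The bounds concern one sample at a time, so we drop the sample index $i$ of~\cite{cj}. We write:
\begin{itemize}
\item $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm;
\item $(p,q)$ and $(\bar p,\bar q)$ for pairs of conjugate exponents in $[1,\infty]$;
\item $\Sigma^{1/2}$ for an invertible $n\times n$ matrix, $\Sigma^{-1/2}$ for its inverse and $\Sigma^{\top/2}$ for its transpose;
\item $\ii$ for the imaginary unit.
\end{itemize}

\section{Robust classification with explicit features: preliminaries}

\noindent Fix a sample $x\in\RR^n$ and $\gamma>0$. Throughout, $\Dx$ is any perturbation such that $\|\Sigma^{-1/2}\Dx\|_p\leq\gamma$. We use only two of its properties:
\begin{equation}\label{input}
|v^\top\Dx|\leq h(v):=\gamma\|\Sigma^{\top/2}v\|_q\quad\mbox{for all }v\in\RR^n,
\qquad \|\Dx\|\leq\delta .
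\end{equation}
The first is H\"older's inequality for $(\Sigma^{\top/2}v)^\top(\Sigma^{-1/2}\Dx)$. In the second, $\delta$ is any bound on the Euclidean radius of the uncertainty set. When $p=2$, we take $\delta=\gamma\|\Sigma^{1/2}\|$.

\noindent Given a feature map $\tilde\phi$, let $\Delta\phi=\tilde\phi(x+\Dx)-\tilde\phi(x)$. The aim is an inequality
$$
\|R\Delta\phi\|_{\bar p}\leq\Gamma
$$
with $R$ invertible. It guarantees that the score $\zeta^\top\tilde\phi(x)+b$ changes by at most $\Gamma\|R^{-\top}\zeta\|_{\bar q}$, and adding this term inside the hinge loss gives a robust model. (The model in~\cite{cj} is printed with $R^\top$ in place of $R^{-\top}$; this does not affect the bounds.)

\section{Feature uncertainty bounds from distances}

\subsection{Bounding RFF uncertainties via chords}

\noindent Let $D$ be even and let $\omega_1,\ldots,\omega_{D/2}\in\RR^n$ be any frequencies. The RFF map is
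$$
\tilde\phi(x)=\sqrt{\frac{2}{D}}\,\Big(\cos(\omega_j^\top x),\ \sin(\omega_j^\top x)\Big)_{j=1,\ldots,D/2}\in\RR^D .
$$
Put $\alpha_j=\min\big(2,h(\omega_j)^2/2\big)$ and $\beta_j=\min\big(1,h(\omega_j)\big)$, and let $(\alpha,\beta)\in\RR^D$ be the vector of all these numbers.

\begin{proposition}\label{rff}
Let $R$ rotate the $j$-th pair of coordinates by the angle $-\omega_j^\top x$, for each $j$. Then, for every $\bar p\in[1,\infty]$,
$$
\|R\Delta\phi\|_2\leq\sqrt{\frac{4}{D}\sum_{j=1}^{D/2}\alpha_j}
\qquad\mbox{and}\qquad
\|R\Delta\phi\|_{\bar p}\leq\sqrt{\frac{2}{D}}\,\|(\alpha,\beta)\|_{\bar p}.
$$
\end{proposition}

\bproof
Read the $j$-th pair as a complex number. Then $R$ multiplies it by $e^{-\ii\omega_j^\top x}$, so the $j$-th pair of $R\Delta\phi$ is $\sqrt{2/D}\,z_j$ with $z_j=e^{\ii\omega_j^\top\Dx}-1$. A chord of the unit circle is no longer than the diameter or the arc, hence by~(\ref{input})
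$$
|z_j|\leq\min\big(2,h(\omega_j)\big)=\sqrt{2\alpha_j}.
$$
This gives the first bound. Since $|1+z_j|=1$, we have $|{\rm Re}\,z_j|=|z_j|^2/2\leq\alpha_j$ and $|{\rm Im}\,z_j|\leq\min(1,|z_j|)\leq\beta_j$, which gives the second.
\eproof

\noindent The first bound and the cases $\bar p=1,\infty$ of the second are exactly the three bounds obtained in~\cite[Proposition 4.1]{cj}. The rotation plays the same role as it does there. The saving is that all the constants come from one chord estimate, with no trigonometric expansion.

\subsection{Bounding \Nys uncertainties via distances to the landmarks}

\noindent Let $k(x,z)=g(\|x-z\|)$ be a positive semidefinite kernel whose profile $g$ is nonincreasing on $[0,\infty)$, and let $\xh_1,\ldots,\xh_m\in\RR^n$ be the landmarks. Suppose that the matrix $\big(k(\xh_j,\xh_l)\big)_{j,l}$ has rank $r\geq1$. Let $\Lambda$ be the diagonal matrix of its positive eigenvalues, and let the columns of $U\in\RR^{m\times r}$ be corresponding orthonormal eigenvectors. The \Nys map is
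$$
\tilde\phi(x)=\Lambda^{-1/2}U^\top\big(k(x,\xh_j)\big)_{j=1,\ldots,m}\in\RR^r .
$$
Write $x-\xh_j=\ell_jv_j$ with $\ell_j\geq0$ and $\|v_j\|=1$, choosing any unit vector if $\ell_j=0$. Define
$$
\ell_j^-=\max\big(0,\ell_j-h(v_j)\big),\qquad
\ell_j^+=\sqrt{\ell_j^2+2\ell_jh(v_j)+\delta^2},
$$
and let $\eta\in\RR^m$ have the entries $\eta_j=\max_\pm|g(\ell_j^\pm)-g(\ell_j)|$.

\begin{proposition}\label{nys}
Let $R=\Lambda^{1/2}$. Then $\|R\Delta\phi\|\leq\|\eta\|$.
\end{proposition}

\bproof
The distance $t_j=\|\ell_jv_j+\Dx\|$ from $x+\Dx$ to $\xh_j$ satisfies
$$
t_j\geq\ell_j+v_j^\top\Dx,\qquad t_j^2=\ell_j^2+2\ell_jv_j^\top\Dx+\|\Dx\|^2,
$$
so $\ell_j^-\leq t_j\leq\ell_j^+$ by~(\ref{input}). As $g$ is monotone, $|g(t_j)-g(\ell_j)|\leq\eta_j$. Finally, $R\Delta\phi=U^\top\big(g(t_j)-g(\ell_j)\big)_j$, and $U^\top$ does not increase lengths because its rows are orthonormal.
\eproof

\noindent It remains to compare $\|\eta\|$ with the constant of~\cite[Proposition 4.2]{cj}. That constant is obtained for $p=2$ and $g(t)=e^{-t^2/(2\sigma^2)}$, and equals
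$$
\GCJ=\sqrt{r\sum_{j=1}^m k_j^2\left(\tau_j^{-2}+1-2\rho\tau_j\right)},
$$
where $k_j=g(\ell_j)$, $\tau_j=e^{-\ell_jh(v_j)/\sigma^2}$ and $\rho=g(\delta)$. It depends on $x$, although the statement in~\cite{cj} does not list $x$ among the parameters. We therefore give a bound free of $x$ as well.

\begin{proposition}\label{gauss}
For $p=2$ and the Gaussian kernel,
$$
\|\eta\|\leq\frac{\GCJ}{\sqrt r}
\qquad\mbox{and}\qquad
\|\eta\|\leq\sqrt{\frac{m}{e}}\;\frac{\gamma\|\Sigma^{1/2}\|}{\sigma}.
$$
\end{proposition}

\bproof
Both $(\ell_j^\pm)^2-\ell_j^2$ lie between $-2\ell_jh(v_j)$ and $2\ell_jh(v_j)+\delta^2$ (if $\ell_j^-=0$, use $\ell_j\leq h(v_j)$). Thus each ratio $s=g(\ell_j^\pm)/k_j$ lies in $[\rho\tau_j,\tau_j^{-1}]$, and $(s-1)^2\leq\tau_j^{-2}+1-2\rho\tau_j$. This is the first bound, term by term. For the second, $h(v_j)\leq\delta$ gives $|\ell_j^\pm-\ell_j|\leq\delta$, and $|g'|\leq1/(\sigma\sqrt e)$.
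\eproof

\noindent This completes the proof of the main result of~\cite{cj}. The original \Nys proof estimates the $r$ rows of $U^\top$ one at a time, which produces the factor $r$. It then factors each Gaussian increment, expands the square into three products of exponentials, and bounds the factors separately. Proposition~\ref{nys} needs none of these steps, which is why it holds for every $p$ and covers, for instance, the Laplace kernel $e^{-\|x-z\|/\sigma}$. Their only trace is the estimate of $(s-1)^2$ above, whose purpose is to weaken $\|\eta\|$ to the published form.

\section{A word on the sharpness of the constants}

\noindent The gain over $\GCJ$ is not limited to the factor $\sqrt r$. Let $\gamma\to0$ with the other data fixed, and suppose that some landmark differs from $x$. Since $\GCJ^2\geq2r\sum_jk_j^2(1-\tau_j)$, the constant $\GCJ$ is at least of order $\sqrt\gamma$, while $\|\eta\|=O(\gamma)$ by Proposition~\ref{gauss}. Moreover, for every number of landmarks, there are data for which $\|\eta\|$ cannot be lowered.

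\begin{proposition}
Take the Gaussian kernel, $p=2$ and $\Sigma^{1/2}=I$. Let $\xh_j=x-\ell_jv$ for a unit vector $v$ and distinct numbers $\ell_j\geq\sigma+\gamma$. Then equality holds in Proposition~\ref{nys} for $\Dx=-\gamma v$.
\end{proposition}

\bproof
Here $\ell_j^\pm=\ell_j\pm\gamma$ and $t_j=\ell_j^-$. As $g$ is decreasing and convex on $[\sigma,\infty)$, we have $\eta_j=g(t_j)-g(\ell_j)$ for all $j$. The Gaussian kernel matrix of distinct points is nonsingular~\cite[Theorem 2.18]{scholkopf}, so $U$ is square and $U^\top$ preserves lengths.
\eproof

\noindent The RFF chord estimate is accurate when the angle $\omega_j^\top\Dx$ is small. For $p=2$ and $\omega_j\sim\mathcal N(0,\sigma^{-2}I)$, an auxiliary result~\cite[Proposition 5.1]{cj} states that $|\omega_j^\top\Dx|\leq\theta_{\max}$ with probability above $0.997$ when $\Sigma^{1/2}$ is diagonal and $\sigma\geq3\gamma\|\Sigma^{1/2}\|_F/\theta_{\max}$. For fixed $j$ and $\Dx$, the angle is a centered normal variable with standard deviation at most $\delta/\sigma$. The three-sigma rule therefore gives the conclusion for any $\Sigma^{1/2}$, even with the spectral norm in place of the Frobenius norm.

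\noindent If $\Dx$ may depend on $\omega_j$, one must control $h(\omega_j)$ instead, and for this variant we claim no simplification. It follows from a theorem of Bakirov~\cite{bakirov}: if $Q_1,Q_2$ are nonnegative quadratic forms of mean $1$ in independent standard normal variables, and the eigenvalues of $Q_1$ majorize those of $Q_2$, then $\mathbb P(Q_2\leq t)\geq\mathbb P(Q_1\leq t)$ for $t>2$. Taking for $Q_1$ the square of one such variable, $Q_2=\sigma^2\|\Sigma^{\top/2}\omega_j\|^2/\|\Sigma^{1/2}\|_F^2$ and $t=9$ shows that $h(\omega_j)\leq3\gamma\|\Sigma^{1/2}\|_F/\sigma\leq\theta_{\max}$ with probability above $0.997$.

\end{document}
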